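# Cube-root limits on the memory and confidence threshold of temporal ensembles in linear self-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored confidence (AnCon) stabilizes self-training under distribution shifts by mixing each pseudo label with an average of past confident predictions. We determine how much memory and how strict a threshold self-training can tolerate, for a binary linear softmax model with a fixed mixing weight and a normalized ensemble. Suppose that at step $m$ the ensemble moves at rate $\eta_m$ and admits predictions with margin above $\tau_m$, under regular schedules. On a symmetric Gaussian mixture with population gradients, a non-optimal but better-than-chance model reaches the Bayes classifier if and only if $\sum_m\eta_m m^{-2/3}=\infty$ and $m^{1/3}\tau_m\to0$. AnCon's own rule fails from every such start. Its error can stay near $1/2$ forever while that of vanilla self-training approaches a value near $0$. For all inputs with regular one-dimensional marginals, power-law schedules beyond the exponent $1/3$ leave the predictions of a highly confident source model almost unchanged. For bounded regular inputs, small steps and a logarithmic threshold, the model also freezes under minibatch gradients.

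## 1 Introduction

This paper studies how much a pre-trained classifier can learn from unlabeled target data when it is also asked to agree with its own past. Self-training adapts a model by fitting its current predictions. These predictions are unreliable after a distribution shift, so many methods stabilize them with a temporal ensemble [2, 3, 4].

Joo and Klabjan [1] proposed a selective ensemble, AnCon, which averages all past predictions whose confidence exceeded a running mean. They prove two results. First, the ensemble is asymptotically correct on inputs whose confident predictions are independent and mostly right. Second, for a linear model, a well-chosen mixing weight gives an upper bound on the optimality gap that is no larger than the bound for vanilla self-training. Neither result accounts for the effect of the ensemble on the later predictions that it averages. This raises a question: *how long a memory and how strict a threshold can the ensemble have before it prevents adaptation?*

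We answer it for binary linear models with a fixed mixing weight. The norm of the model grows like $m^{1/3}$, and this growth limits both the memory and the threshold. AnCon exceeds both limits.

Our contributions are as follows. **1)** On Gaussian mixtures with population gradients, AnCon does not reach the Bayes classifier from any non-optimal, better-than-chance start, for any positive mixing weight. No other choice of update rates repairs this while the threshold stays bounded away from chance. **2)** In the same setting, we give a necessary and sufficient condition on regular schedules for reaching the Bayes classifier. **3)** For highly confident source models, we show that the two obstructions extend to general regular distributions. The threshold obstruction also extends to minibatch gradients, for bounded inputs, small steps and a logarithmic threshold.

## 2 Background

**Notation and setup.** Let $X\in\mathbb R^d$ with $d\ge2$, and $Y\in\{\pm1\}$. The two-class linear softmax model gives class $\pm1$ the probability $e^{\pm\theta\cdot x}/(2\cosh\theta\cdot x)$. Its confidence is $\mathrm{conf}(x;\theta)=(1+e^{-2|\theta\cdot x|})^{-1}$, and its error is $\mathrm{Err}(\theta)=\mathbb P(\mathrm{sgn}(\theta\cdot X)\ne Y)$. The source model is $\theta_0\neq0$. We write
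$$r_m=\|\theta_m\|,\qquad z_m(x)=\theta_m\cdot x,\qquad s_m=\mathrm{sgn}\,z_m,$$
and call $s_m(x)$ the *vote* at step $m$.

**Self-training with a temporal ensemble.** Fix a mixing weight $\lambda\in(0,1]$ and a step size $0<\gamma\le1/\|\mathbb E XX^\top\|_{\rm op}$. The ensemble starts from $\bar s_{-1}=\bar s_0=s_0$. For $m\ge1$,
$$\bar s_m=\bar s_{m-1}+\kappa_m(x)(s_m-\bar s_{m-1}),\qquad \kappa_m(x)\in[0,1],\qquad \kappa_m(x)=0\ \text{ if } |z_m(x)|\le\tau_m, \tag{1}$$
where $\tau_m\ge0$. For $m\ge0$, the model takes one cross-entropy gradient step toward the smoothed label:
$$y_m=(1-\lambda)s_m+\lambda\bar s_m,\qquad F_m=\mathbb E[(y_m-\tanh z_m)X],\qquad \theta_{m+1}=\theta_m+\gamma F_m. \tag{2}$$
We call any rule of the form (1) a *gated ensemble*. It is *scheduled* if
$$\kappa_m(x)=\eta_m\mathbf 1(|z_m(x)|>\tau_m),\qquad \eta_m\text{ nonincreasing},\qquad \tfrac1{m+1}\le\eta_m\le1 .$$
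The memory length is then about $1/\eta_m$. Vanilla self-training is the case $\eta_m=1$, $\tau_m=0$. The running average of all votes is the case $\eta_m=1/(m+1)$, $\tau_m=0$.

**Anchored confidence.** AnCon averages the votes for which $\mathrm{conf}(x;\theta_m)>\delta_m$, where
$$\delta_m=\sum_{i=0}^m(1-\beta)\beta^{m-i}\,\mathbb E\,\mathrm{conf}(X;\theta_i).$$
We take $\beta\in[1/2,1)$, which includes the default $0.9$. Then $\delta_0<1/2$, so every input votes at step $0$. AnCon is therefore the gated ensemble with
$$\tau_m=\max\Big(0,\tfrac12\log\tfrac{\delta_m}{1-\delta_m}\Big),\qquad \kappa_m(x)=\frac{\mathbf 1(|z_m(x)|>\tau_m)}{Q_m(x)},$$
where $Q_m(x)$ counts the votes admitted up to step $m$. This is the normalized ensemble analyzed in [1], with one inner step and with expectations in place of minibatch means.

**The Gaussian model.** Here $Y$ is uniform and $X\mid Y\sim N(Y\mu,I_d)$ with $\mu\ne0$. Let $\alpha_m$ be the angle between $\theta_m$ and $\mu$, and assume $0<\alpha_0<\pi/2$. Since $\mathrm{Err}(\theta_m)=\Phi(-\|\mu\|\cos\alpha_m)$, the Bayes error is approached exactly when $\alpha_m\to0$.

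We require $\kappa_m(x)$ to depend only on the projection of $x$ onto $\mathrm{span}(\mu,\theta_0)$. This is automatic for AnCon and for scheduled ensembles.

The model is well specified, because $\mathbb E[Y\mid X]=\tanh(\mu\cdot X)$. Every $\theta_0$ can arise from pure covariate shift: it minimizes the source loss when the source inputs lie in $(\theta_0-\mu)^\perp$.

## 3 Limits of anchored confidence

### 3.1 Confidence thresholds pin the decision boundary

An input that the boundary has just crossed has low confidence. Its new vote is rejected, so its old label remains in the ensemble and pulls the boundary back. The following theorem, proved in Appendix A.2, shows that this pull stops adaptation.

**Theorem 3.1.** *Consider (1)–(2) in the Gaussian model.*

*(a) Every gated ensemble with $\liminf_m\tau_mr_m>0$ satisfies $\inf_m\alpha_m>0$. The hypothesis holds whenever $\liminf_m\tau_m>0$, and in particular for AnCon.*

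*(b) Fix $\mu,\alpha_0,\gamma,\lambda,\beta$. There is a constant $C$ such that, for all large $r_0$, AnCon satisfies*
$$\mathrm{Err}(\theta_0)-C/r_0^2\le\mathrm{Err}(\theta_m)\le\mathrm{Err}(\theta_0)\qquad\text{for all }m .$$

The rates $\kappa_m(x)$ in (a) may be chosen with full knowledge of $\mu$. Thus the failure is not caused by AnCon's uniform weights. It occurs even if the ensemble keeps only the latest confident vote.

### 3.2 Which schedules reach the Bayes classifier

Removing the threshold does not suffice, because a long memory is a second obstruction. Our main result, proved in Appendix A.3, locates both limits.

**Theorem 3.2.** *Consider a scheduled ensemble with update (2) in the Gaussian model. Assume that $\tau_m$ is nonincreasing and that $m^{1/3}\tau_m$ has a limit in $[0,\infty]$. Then $\alpha_m\to0$ if and only if*
$$\sum_{m\ge1}\eta_m m^{-2/3}=\infty\qquad\text{and}\qquad m^{1/3}\tau_m\to0. \tag{3}$$
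*If (3) fails, then $\inf_m\alpha_m>0$. Whenever $\tau_m\to0$, there is a constant $K$ such that*
$$\alpha_m\ge\frac{\alpha_0}{1+K}\exp\Big(-K\sum_{i=1}^m\eta_ii^{-2/3}\Big)\qquad\text{for all }m. \tag{4}$$

The criterion does not involve $\lambda$, $\gamma$, $\mu$, $d$ or the starting point. Without a threshold, an exponential moving average with constant momentum succeeds, and the running average fails. A memory of order $m^{1/3}\log m$ succeeds, and one of order $m^{1/3}\log^2m$ fails.

The intuition is as follows. The data pull the boundary toward its optimum with a force of order $\alpha_m/r_m^2\asymp\alpha_mm^{-2/3}$. The boundary can lead the ensemble only by an angle of this order, and the ensemble closes a fraction $\eta_m$ of the lead at each step. This gives the series. The threshold can resist with a force of order $\tau_m/r_m$, which gives the second condition.

**Corollary 3.2.1.** *For every $\varepsilon>0$, $\lambda\in(0,1]$ and $\beta\in[1/2,1)$, there are a planar Gaussian model, a step size and a source model with the following property. Under (2), AnCon has error at least $1/2-\varepsilon$ at every step, while the error of vanilla self-training converges to a value below $\varepsilon$.*

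This does not contradict [1, Theorem 3.2], which compares upper bounds for bounded inputs and uses a mixing weight that depends on the unknown optimum. It shows that, even on Gaussian mixtures, no fixed positive weight makes AnCon as accurate as vanilla self-training.

### 3.3 Beyond Gaussian inputs and exact gradients

Let $\mathrm{Ch}=\sup_m\mathbb P_X(s_m\ne s_0)$ be the largest fraction of predictions that adaptation changes. It bounds the accuracy gain for every labeling of the inputs. The next two theorems are proved in Appendices A.4 and A.5.

**Theorem 3.3.** *Let $X$ have finite second moments and bounded Lipschitz one-dimensional marginal densities that are bounded below at zero (Assumption A.1). Run (2) with the schedule $\eta_m=(m+1)^{-p}$, $\tau_m=\tau(m+1)^{-q}$, where $p\in[0,1]$, $q>0$ and $\tau\ge0$. For all large $r_0$, with $C$ independent of $\theta_0$:*

*(a) if $p>1/3$, then $\mathrm{Ch}\le Cr_0^{-(3p-1)/2}\sqrt{\log r_0}$;*

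*(b) if $\tau>0$ and $q<1/3$, then $\mathrm{Ch}\le Cr_0^{-(1-3q)}$.*

*For AnCon in place of this schedule, $\mathrm{Ch}\le C/r_0$.*

Neither exponent can be improved. If $p\le1/3$ and $q>1/3$, Theorem 3.2 gives the Bayes error in the Gaussian model, however large $r_0$ is.

The benefit of AnCon in [1] is variance reduction, so one may ask whether gradient noise releases the boundary. With a logarithmic threshold, it does not.

**Theorem 3.4.** *Let $X$ have a compactly supported Lipschitz density that is positive near the origin (Assumption A.2). In (2), replace the expectation by an average over $b\ge1$ fresh samples. Use any gated ensemble such that $\tau_m\ge\frac14\log r_m$ whenever $m\geq1$ and $r_m$ exceeds a fixed constant. For all small $\gamma$ and all large $r_0$, with probability at least $1-2r_0^{-1/2}$,*
$$\bar s_m=s_0\ \text{ on the support of $X$ for all } m,\qquad\text{and}\qquad \mathrm{Ch}\le C(\log r_0)/\sqrt{r_0},$$
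*where $C$ is independent of $\theta_0$.*

AnCon's population threshold satisfies this hypothesis if its moving average is started at the source model's mean confidence instead of at zero. The first vote is still admitted, as in (1).

## 4 Related work

**Self-training in mixture models.** Frei et al. [5] prove that weight-normalized self-training reaches the Bayes error on rotationally symmetric mixtures. Chen et al. [6] study projected gradient descent with spurious features. Closest to our setting, Wang and Wibisono [7] analyze population gradient descent with pseudo labels in the same Gaussian model, including the same logistic loss. These works have no temporal ensemble, and we use vanilla self-training only as a baseline. One-third power laws for cross-entropy with nearly hard targets also occur in supervised learning [8]. Our contribution is the limit that this growth places on an ensemble.

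**Temporal ensembles and teachers.** Averaged predictions and averaged weights were introduced as training targets in [2, 3], and early learning regularization [4] motivated AnCon. Sójka et al. [9] study the speed of the teacher experimentally. They find that a frozen teacher prevents collapse of deep networks on long streams with augmentation. Our results quantify the cost of such stability when self-training would otherwise succeed. We know of no earlier necessary and sufficient condition on the schedules.

**Proof ideas.** Our energy function follows the view of classification EM and incremental EM as descent in both parameters and labels [10, 11]. Bounding total movement by dissipated energy is standard for systems with dry friction [12]. Theorem 3.4 uses an exponential drift function in the style of Hajek [13].

## 5 Conclusion

For binary linear self-training on Gaussian mixtures with population gradients, a regularly scheduled ensemble reaches the Bayes classifier exactly under (3). Its memory can be little longer than $m^{1/3}$, and its margin threshold must vanish faster than $m^{-1/3}$. A stronger guarantee for AnCon with a fixed mixing weight therefore needs a different assumption or a different algorithm. Appendix B lists what our analysis leaves open.

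## References

[1] T. Joo and D. Klabjan. Improving self-training under distribution shifts via anchored confidence with theoretical guarantees. NeurIPS, 2024.

[2] S. Laine and T. Aila. Temporal ensembling for semi-supervised learning. ICLR, 2017.

[3] A. Tarvainen and H. Valpola. Mean teachers are better role models. NeurIPS, 2017.

[4] S. Liu, J. Niles-Weed, N. Razavian and C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. NeurIPS, 2020.

[5] S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. AISTATS, 2022.

[6] Y. Chen, C. Wei, A. Kumar and T. Ma. Self-training avoids using spurious features under domain shift. NeurIPS, 2020.

[7] J.-K. Wang and A. Wibisono. Towards understanding GD with hard and conjugate pseudo-labels for test-time adaptation. ICLR, 2023.

[8] Y. Liu, Z. Liu, C. Pehlevan and J. Gore. Universal one-third time scaling in learning peaked distributions. Preprint, 2026.

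[9] D. Sójka, M. Masana, B. Twardowski and S. Cygert. Rethinking the teacher-student framework for test-time adaptation. arXiv:2609.02507, 2026.

[10] G. Celeux and G. Govaert. A classification EM algorithm for clustering and two stochastic versions. Computational Statistics & Data Analysis, 1992.

[11] R. Neal and G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

[12] A. Mielke and T. Roubíček. *Rate-Independent Systems*. Springer, 2015.

[13] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability, 1982.

## A Proof of claims

### A.1 Assumptions and notation

**Assumption A.1.** For some $L$, we have $\mathbb EXX^\top\preceq LI$. For every unit vector $u$, the density $\psi_u$ of $u\cdot X$ is $L$-Lipschitz, with $\psi_u\le L$ and $\psi_u(0)\ge1/L$.

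**Assumption A.2.** For some $L$, the density of $X$ is $L$-Lipschitz on $\mathbb R^d$, vanishes for $\|x\|>L$, and is at least $1/L$ for $\|x\|\le1/L$.

The Gaussian model and Assumption A.2 each imply Assumption A.1, for a suitable $L$. Positive constants $c,C$ may change between lines and never depend on $m$. In statements about large $r_0$, they do not depend on $r_0$.

For $z=\theta\cdot X$, define
$$S(\theta)=\mathbb E\log(1+e^{-2|z|}),\qquad V(\theta)=\mathbb E[(\mathrm{sgn}\,z-\tanh z)X],\qquad J(\theta)=\theta\cdot V(\theta).$$
Along the trajectory, put
$$M_m^-=\mathbb E\big[|z_m||s_m-\bar s_{m-1}|\big],\quad M_m=\mathbb E\big[|z_m||s_m-\bar s_m|\big],\quad D_m=\mathbb E\big[|z_m||\bar s_m-\bar s_{m-1}|\big].$$
By (1), $D_m=M_m^--M_m$. The *energy* is $\mathcal E_m=S(\theta_m)+\lambda M_m^-$. By (2),
$$F_m=V(\theta_m)+\lambda\,\mathbb E[(\bar s_m-s_m)X],\qquad \theta_m\cdot F_m=J(\theta_m)-\lambda M_m. \tag{5}$$

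In the Gaussian model, the component of $X$ orthogonal to $\mathrm{span}(\mu,\theta_0)$ is centered and independent of the rest. The iterates therefore stay in this plane, and we take $d=2$. Put
$$e(a)=(\cos a,\sin a),\qquad n(a)=(-\sin a,\cos a),\qquad \mu=\|\mu\|e(0),\qquad \theta_m=r_me(\alpha_m).$$
Define $B(r,a)=-n(a)\cdot V(re(a))$ and
$$H_m(a)=\mathbb E\big[\,|\bar s_m-\mathrm{sgn}(e(a)\cdot X)|\,|n(a)\cdot X|\,\big].$$
The supporting Lemmas A.3–A.7 are stated and proved in Appendix A.6.

### A.2 Proof of Theorem 3.1

Fix $m_0\le m$ and let $\alpha_*=\min_{i\le m_0}\alpha_i$. We claim that, for $0<a\le\min_{i\le m}\alpha_i$,
$$H_m(a)\ge c\zeta,\qquad\text{where }\ \zeta=\min\Big\{\sin(\alpha_*-a),\ \min_{m_0<i\le m}\tau_i/r_i\Big\}. \tag{6}$$
Consider the strip of points $x=-\xi e(a)+tn(a)$ with $0<\xi<\zeta$ and $1\le t\le2$. On it,
$$z_i(x)/r_i>\sin(\alpha_i-a)-\zeta\qquad(i\le m).$$
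Hence $z_i(x)>0$ for $i\le m_0$, and $z_i(x)>-\tau_i$ for $m_0<i\le m$. No negative vote is admitted, so $\bar s_m(x)=1$, whereas $e(a)\cdot x<0$. The strip has probability at least $c\zeta$, which proves (6).

**(a)** Choose $m_0$ so that $\tau_ir_i$ is bounded below by a positive constant for $i>m_0$. Let $0<a\le\alpha_*/2$. Suppose that $m\ge m_0$ and that $\alpha_i\ge a$ for all $i\le m$. By (6) and Lemma A.4,
$$H_m(a)\ge c_1/r_m^2,$$
with $c_1$ independent of $a$ and $m$. Fix $a\le\lambda c_1/C_0$, where $C_0$ is the constant in Lemma A.7. That lemma gives $\alpha_{m+1}\ge a$, and induction gives $\inf_m\alpha_m\ge a$. The last sentence of (a) follows from Lemmas A.4 and A.6.

**(b)** Take $m_0$ and $\tau$ from Lemma A.6. By Lemma A.4, $r_m\ge cr_0$ for all $m$. Apply Lemma A.7 with $a=\min_{i\le m}\alpha_i$. It shows that this minimum drops by at most $C/r_0^3$ per step. Thus $\alpha_*\ge\alpha_0-C/r_0^3$.

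Let $a=\alpha_*-K/r_0^2$. As long as all angles are at least $a$, (6) and Lemma A.4 give
$$\lambda H_m(a)\ge c\min(K/r_0^2,\ \tau/r_m)\qquad(m\ge m_0).$$
This exceeds $C_0a/r_m^2$ if we first take $K$ large and then $r_0$ large. By Lemma A.7 and induction, $a\le\alpha_m\le\alpha_0$ for all $m$. The error is an increasing Lipschitz function of the angle, so (b) follows. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.2.1

If $\lim\tau_m>0$, Theorem 3.1(a) gives $\inf\alpha_m>0$. Otherwise $\tau_m\to0$, and $r_m\asymp(m+1)^{1/3}$ by Lemma A.5. If in addition $\lim m^{1/3}\tau_m>0$, Theorem 3.1(a) applies again. It remains to prove (4), which covers a convergent series, and the sufficiency of (3).

Set $\eta_0=1$ and $w_{m,i}=\eta_i\prod_{j=i+1}^m(1-\eta_j)$. These weights sum to one, and
$$\sum_{i\le j}w_{m,i}=\prod_{i=j+1}^m(1-\eta_i)\le\frac{j+1}{m+1}.$$
Summation by parts gives, for every nonnegative nonincreasing sequence $x_i$,
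$$\sum_{i\le m}w_{m,i}x_i\le\frac1{m+1}\sum_{i\le m}x_i. \tag{7}$$

**Proof of (4).** Let $a_m=\min_{i\le m}\alpha_i$ and $\bar a_m=\sum_iw_{m,i}a_i$. Take $0<a\le a_m$, and consider $x=tn(\phi)$ with $1\le t\le2$ and $a<\phi<\alpha_0$. Then
$$e(a)\cdot x<0,\qquad n(a)\cdot x\ge\cos\alpha_0,\qquad s_i(x)=\mathrm{sgn}(\alpha_i-\phi).$$
Let $j\le m$ be the last index with $a_j>\phi$. Then $\bar s_j(x)=1$. Each later step $i$ retains at least a fraction $1-\eta_i$ of $1+\bar s$, so
$$1+\bar s_m(x)\ge2\prod_{i=j+1}^m(1-\eta_i)=2\sum_iw_{m,i}\mathbf 1(a_i>\phi).$$
Integrating over $t$ and $\phi$ gives $H_m(a)\ge c(\bar a_m-a)$. By Lemma A.7 and $r_m^2\ge c(m+1)^{2/3}$, there is a $K$ such that
$$a_{m+1}\ge\min\Big\{a_m,\ \frac{\bar a_m}{1+K(m+1)^{-2/3}}\Big\}. \tag{8}$$

For $m\geq1$, put $\nu_m=\bar a_{m-1}/a_m-1\ge0$. We show by induction that $\nu_m\le Km^{-2/3}$. If $a_{m+1}<a_m$, the bound on $\nu_{m+1}$ is (8). If $a_{m+1}=a_m$, then $\nu_{m+1}=0$ when $m=0$, and otherwise
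$$\nu_{m+1}=(1-\eta_m)\nu_m\le\tfrac m{m+1}Km^{-2/3}\le K(m+1)^{-2/3}.$$

Next, $\bar a_{m-1}-\bar a_m=\eta_m\nu_ma_m\le\eta_m\nu_m\bar a_m$. Hence $\bar a_m\ge\bar a_{m-1}e^{-\eta_m\nu_m}$. Together with $\alpha_m\ge a_m=\bar a_{m-1}/(1+\nu_m)$, this proves (4).

**Sufficiency.** Assume (3). We proceed in four steps.

*Step 1: the threshold is negligible.* Let $\tilde s_m=\sum_iw_{m,i}s_i$. By (1),
$$\bar s_m-\tilde s_m=(1-\eta_m)(\bar s_{m-1}-\tilde s_{m-1})-\eta_m\mathbf 1(|z_m|\le\tau_m)(s_m-\bar s_{m-1}).$$
Also $\mathbb E[\|X\|\mathbf 1(|z_i|\le\tau_i)]\le C\tau_i/r_i=o(i^{-2/3})$. Unrolling the recursion and applying (7) gives
$$\mathbb E[\bar s_mX]=\sum_iw_{m,i}\,g(\alpha_i)+o(m^{-2/3}),\qquad g(a):=\mathbb E[\mathrm{sgn}(e(a)\cdot X)X]. \tag{9}$$
Let $p_X$ be the density of $X$. In polar coordinates, $g'(a)=k(a)n(a)$, where $k(a)=4\int_0^\infty t^2p_X(tn(a))\,dt$ is smooth and positive.

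*Step 2: a recursion for the angle.* Put $\bar\alpha_m=\sum_iw_{m,i}\alpha_i$ and $W_m=\sum_iw_{m,i}(\alpha_i-\alpha_m)^2$. All angles lie in $(0,\alpha_0]$, so
$$e(\alpha_m)\cdot\big(g(\alpha_m)-g(\alpha_i)\big)=\int_{\alpha_i}^{\alpha_m}k(\phi)\sin(\alpha_m-\phi)\,d\phi\ge c(\alpha_m-\alpha_i)^2.$$
By (9) and Lemma A.5,
$$cW_m\le M_m/r_m+o(m^{-2/3})=O(m^{-2/3}).$$
Expanding $g$ around $\alpha_m$ in (5) and (9) gives
$$n(\alpha_m)\cdot F_m=\lambda k(\alpha_m)(\bar\alpha_m-\alpha_m-f_m),\qquad f_m=\frac{B(r_m,\alpha_m)}{\lambda k(\alpha_m)}+O(W_m)+o(m^{-2/3}). \tag{10}$$
By Lemma A.7, $f_m=O(m^{-2/3})$. The vectors $F_m$ are bounded, and
$$\tan(\alpha_{m+1}-\alpha_m)=\frac{\gamma\,n(\alpha_m)\cdot F_m}{r_m+\gamma\,e(\alpha_m)\cdot F_m}.$$
Therefore, for large $m$,
$$\alpha_{m+1}=(1-\omega_m)\alpha_m+\omega_m\bar\alpha_m-\omega_mf_m\qquad\text{with }\omega_m\asymp m^{-1/3}. \tag{11}$$

*Step 3: $W_m=O(1/m)$.* Let $\Delta_m=\bar\alpha_m-\alpha_m$. Then
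$$\bar\alpha_m-\alpha_{m+1}=(1-\omega_m)\Delta_m+\omega_mf_m,\qquad \Delta_{m+1}=(1-\eta_{m+1})(\bar\alpha_m-\alpha_{m+1}).$$
Since $m\omega_m\to\infty$, induction shows that $\Delta_m$ and $\bar\alpha_m-\alpha_{m+1}$ are both $O(m^{-2/3})$. The variance $\sigma_m^2=W_m-\Delta_m^2$ satisfies
$$\sigma_m^2=(1-\eta_m)\sigma_{m-1}^2+\eta_m(1-\eta_m)(\alpha_m-\bar\alpha_{m-1})^2.$$
The last squared difference is $O(m^{-4/3})$, so (7) gives $\sigma_m^2=O(1/m)$. Hence $W_m=O(1/m)$. By (10) and Lemma A.7,
$$f_m\ge(c\alpha_m-o(1))\,m^{-2/3}. \tag{12}$$

*Step 4: convergence.* Fix $\varepsilon>0$, put $U_m=\max(\alpha_m,\bar\alpha_m)$, and consider only large $m$. If $\alpha_m\ge\varepsilon$, then (11) and (12) give $U_{m+1}\le U_m$. If $\alpha_m<\varepsilon$, then Step 3 gives $U_{m+1}\le2\varepsilon$. It therefore suffices to show that $\alpha_m<\varepsilon$ for infinitely many $m$.

Suppose not. Then eventually $U_m$ is nonincreasing and $f_m\ge cm^{-2/3}$, with $c$ now depending on $\varepsilon$. Take $N$ large, $\ell=\lceil N^{1/3}\rceil$, and a window $[j,j+2\ell]\subset[N,2N]$. On this window, $d_m=U_j-\alpha_m$ and $\bar d_m=U_j-\bar\alpha_m$ are nonnegative, and
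$$d_{m+1}\ge(1-\omega_m)d_m+c\,\omega_mN^{-2/3},\qquad \bar d_m=(1-\eta_m)\bar d_{m-1}+\eta_md_m.$$
The first relation gives $d_m\ge cN^{-2/3}$ on the second half of the window. The second then gives
$$\bar d_{j+2\ell}\ge cN^{-2/3}\min(1,\ell\eta_{2N}).$$
So $U$ decreases by at least this order over the window. There are order $N^{2/3}$ consecutive windows in $[N,2N]$, and hence
$$U_N-U_{2N}\ge c\min(1,N^{1/3}\eta_{2N}).$$
By (3) and Cauchy condensation, the right side has infinite sum over $N=2^i$. This contradicts $U\ge0$. ∎

**Proof of Corollary 3.2.1.** Choose $\mu$ with $\Phi(-\|\mu\|)<\varepsilon$, and let $\gamma=1/(1+\|\mu\|^2)$. Choose $\alpha_0<\pi/2$ with $\mathrm{Err}(\theta_0)>1/2-\varepsilon/2$, and then take $r_0$ large. Apply Theorem 3.1(b) to AnCon. Apply Theorem 3.2 with $\eta_m=1$ and $\tau_m=0$ to vanilla self-training. ∎

### A.4 Proof of Theorem 3.3

For a function $0\le h\le2$ and any $t>0$, splitting at $|z_m|=r_mt$ gives
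$$\mathbb Eh\le4Lt+\frac{\mathbb E[|z_m|h]}{r_mt}.$$
Optimizing $t$ and using $1/r_m\le C\mathcal E_m$ gives
$$\mathbb Eh\le C\sqrt{\mathcal E_m\,\mathbb E[|z_m|h]}. \tag{13}$$
In particular, $\mathbb E|s_m-\bar s_{m-1}|\le C\mathcal E_m\le C/r_0$. With $\chi_i=\mathbb E|\bar s_i-\bar s_{i-1}|$, the triangle inequality gives
$$\mathrm{Ch}\le C/r_0+\sum_{i\ge1}\chi_i.$$

We bound $\chi_i$ in two ways. Applying (13) to $h=|s_i-\bar s_{i-1}|\mathbf 1(|z_i|>\tau_i)$ gives $\chi_i\le C\sqrt{\eta_i\mathcal E_iD_i}$. The threshold gives $\chi_i\le D_i/\tau_i$.

Let $I$ be an interval of indices that begins at $j$. By Lemma A.4, $\sum_ID_i\le\mathcal E_j/\lambda$. Using Cauchy–Schwarz for the first bound, we obtain
$$\sum_I\chi_i\le C\mathcal E_j\Big(\sum_I\eta_i\Big)^{1/2},\qquad \sum_I\chi_i\le\frac{\mathcal E_j}{\lambda\inf_I\tau_i}. \tag{14}$$

Let $N=\lceil r_0^3\rceil$. On the interval $[1,N)$, we have $\mathcal E_j\le C/r_0$ and $\sum\eta_i\le N^{1-p}\log N$. On the interval $[2^lN,2^{l+1}N)$ with $l\ge0$, Lemma A.5 gives $\mathcal E_j\le C2^{-l/3}/r_0$. The first inequality in (14) therefore yields
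$$\sum_i\chi_i\le Cr_0^{(1-3p)/2}\Big(\sqrt{\log r_0}+\sum_{l\ge0}2^{l(1-3p)/6}\Big),$$
which proves (a). The second yields $\sum_i\chi_i\le Cr_0^{3q-1}\sum_{l\ge0}2^{l(q-1/3)}$, which proves (b).

For AnCon, take $m_0$ from Lemma A.6. Each of the first $m_0$ terms is at most $\mathbb E|s_i-\bar s_{i-1}|\le C/r_0$. The second inequality in (14) holds for every gated ensemble, and it bounds the sum of the remaining terms by $C/r_0$. ∎

### A.5 Proof of Theorem 3.4

Take $\gamma\le1$. Write $\theta=Ru+v$ with $u=\theta_0/r_0$ and $v\perp u$, and let $\nu=\|v\|$. Define
$$\mathcal G=\Big\{\theta:\ R\ge\sqrt{r_0},\ \ \nu\le\frac{\log R}{4L}\Big\}.$$
Suppose that $\theta_m\in\mathcal G$ and $s_m(x)\ne s_0(x)$ for some $x$ in the support. Then $|z_m(x)|\le L\nu\le\tau_m$, so the vote is rejected. Hence $\bar s_m=s_0$ until the first exit from $\mathcal G$. Inside $\mathcal G$,
$$\mathbb P_X(s_m\ne s_0)\le C\nu/R\le C(\log r_0)/\sqrt{r_0}.$$
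It remains to bound the probability of an exit.

*One step.* Condition on a current iterate $\theta\in\mathcal G$ before the exit, with logit $z$, vote $s$ and label $y$. Let $G$ be the minibatch update direction. We have
$$|y-\tanh z|\le2\exp\big(-2(R|u\cdot X|-L\nu)_+\big).$$
Consequently, for every $b$,
$$\|G\|\le2L,\qquad |u\cdot G|\le C(1+\nu)/R,\qquad \mathbb E\|G\|^2\le C(1+\nu)/R. \tag{15}$$

The mean is $\mathbb EG=V(\theta)+\lambda\mathbb E[(s_0-s)X]$. The function $\mathrm{sgn}-\tanh$ is odd and the density is Lipschitz, so $\|V\|\le C/R^2$. By Lemma A.3, $u\cdot V=(J-v\cdot V)/R\ge c/R^2$ for large $r_0$.

On $\{s\ne s_0\}$, we have $|u\cdot X|\le L\nu/R$ and $(s_0-s)\,v\cdot X\le0$. The lower bound on the density shows that the part of this set with $|v\cdot X|\ge\nu/(4L)$ has probability at least $c\nu/R$. Therefore
$$u\cdot\mathbb EG\ge\frac{c-C\nu^2}{R^2},\qquad v\cdot\mathbb EG\le\frac{C\nu}{R^2}-\frac{c\nu^2}R. \tag{16}$$

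*A supermartingale.* Let $\Psi=\cosh(12L\nu)$. Its Hessian in $v$ has norm at most $C\Psi$, and $\Psi$ changes by a bounded factor in one step. Write $\Delta$ for a one-step increment. Taylor's formula with (15) and (16) gives
$$\mathbb E\,\Delta\Big(\frac1R\Big)\le\frac\gamma{R^4}\Big(-c+C\nu^2+\frac{C(1+\nu)^2}R\Big),$$
$$\mathbb E\,\Delta\Big(\frac\Psi{R^3}\Big)\le\frac\gamma{R^4}\Big(-c\nu\sinh(12L\nu)+C\Big(\gamma+\frac1R\Big)(1+\nu)\Psi\Big).$$
The second line also uses that $R^{-3}$ changes by a relative amount of at most $C\gamma(1+\nu)/R^2$.

Put $\Lambda=1/R+K\Psi/R^3$. Choose $K\ge2$ so that half of $Kc\nu\sinh(12L\nu)$ dominates $C\nu^2$. Since $(1+\nu)^2\le C(1+\nu)\Psi\le C(1+\nu\sinh(12L\nu))$, the remaining positive terms are absorbed when $\gamma$ and $1/\sqrt{r_0}$ are small. Thus $\Lambda$, stopped at the exit, is a nonnegative supermartingale.

Initially $\Lambda\le2/r_0$. At the exit, either $0<R<\sqrt{r_0}$ or $\Psi\ge R^3/2$. In both cases $\Lambda\ge r_0^{-1/2}$. The maximal inequality bounds the exit probability by $2r_0^{-1/2}$. ∎

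*The threshold mentioned after the theorem.* By Lemma A.3, $1-\mathbb E\,\mathrm{conf}(X;\theta)\le S(\theta)\le C/(1+\|\theta\|)$. Bounded steps give $1+r_m\le(1+r_{m-j})(1+2Lj)$. If the moving average starts at $\delta_0=\mathbb E\,\mathrm{conf}(X;\theta_0)$, summing its geometric weights gives $1-\delta_m\le C/r_m$. Hence $\tau_m\ge\frac12\log r_m-C$ for large $r_m$.

### A.6 Supporting lemmas

Assumption A.1 is in force throughout. Lemmas A.4–A.7 concern the population update (2).

**Lemma A.3.** *Let $r=\|\theta\|$. Then $S,J\le C/r$. If $r$ is bounded away from zero, then $S,J\ge c/r$. Moreover, $J/S\to1$ uniformly as $r\to\infty$.*

*Proof.* With $u=\theta/r$,
$$rS=\int\log(1+e^{-2|t|})\,\psi_u(t/r)\,dt,\qquad rJ=\int|t|(1-\tanh|t|)\,\psi_u(t/r)\,dt.$$
Both kernels have integral $\pi^2/12$, so both expressions equal $\pi^2\psi_u(0)/12+O(1/r)$. The upper bounds follow from $\psi_u\le L$. The lower bounds follow from $\psi_u(t)\ge1/(2L)$ for $|t|\le1/(2L^2)$. ∎

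**Lemma A.4.** *Every gated ensemble satisfies*
$$\mathcal E_{m+1}\le\mathcal E_m-\lambda D_m-\tfrac\gamma2\|F_m\|^2. \tag{17}$$
*Moreover, $\inf_mr_m>0$, $\ c/r_m\le\mathcal E_m\le S(\theta_0)\le C/r_0$, and $\max_{i\le m}r_i\le Cr_m$. For large $r_0$, the constants are independent of $\theta_0$.*

*Proof.* The loss $l_m(\theta)=\mathbb E[\log(2\cosh\theta\cdot X)-y_m\,\theta\cdot X]$ is $1/\gamma$-smooth, and $\nabla l_m(\theta_m)=-F_m$. Using $\log(2\cosh z)=|z|+\log(1+e^{-2|z|})$, we find
$$l_m(\theta_m)=S(\theta_m)+\lambda M_m=\mathcal E_m-\lambda D_m,\qquad l_m(\theta_{m+1})\ge\mathcal E_{m+1}.$$
The descent inequality $l_m(\theta_{m+1})\le l_m(\theta_m)-\frac\gamma2\|F_m\|^2$ now gives (17).

Next,
$$\log2-\sqrt L\,r_m\le S(\theta_m)\le\mathcal E_m\le\mathcal E_0=S(\theta_0)<\log2.$$
This bounds $r_m$ below, uniformly in $\theta_0$ when $r_0$ is large. Lemma A.3 then gives the bounds on $\mathcal E_m$.

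For the last claim, put $\Gamma_m=r_m^2+2\gamma\mathcal E_m$. By (5) and (17),
$$\Gamma_{m+1}\le\Gamma_m+2\gamma\big(J(\theta_m)-\lambda M_m\big). \tag{18}$$
Let $j$ be the first maximizer of $\Gamma$ on $\{0,\dots,m\}$, and let $j'=\max(j-1,0)$. If $j\ge1$, then (18) forces $\lambda M_{j'}<J(\theta_{j'})$. In that case (17) gives
$$\mathcal E_m\le\mathcal E_j\le S(\theta_{j'})+\lambda M_{j'}\le C/r_{j'}.$$
The bound $\mathcal E_m\le C/r_{j'}$ also holds if $j=0$. Hence $r_{j'}\le Cr_m$. Finally, for $i\le m$, we have $r_i^2\le\Gamma_j\le r_{j'}^2+C\le Cr_m^2$. ∎

**Lemma A.5.** *For a scheduled ensemble with $\tau_m\to0$, we have $\mathcal E_m\le C(m+1)^{-1/3}$ and $r_m\asymp(m+1)^{1/3}$. For large $r_0$, the constant in the first bound is independent of $\theta_0$.*

*Proof.* Inputs with $|z_m|\le\tau_m$ contribute at most $4L\tau_m^2/r_m$ to $M_m^-$. Hence
$$D_m\ge\eta_m(M_m^--C\tau_m^2\mathcal E_m). \tag{19}$$
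By (17) and $\sum\eta_m=\infty$, there is a subsequence along which $D_m/\eta_m\to0$ and $F_m\to0$. Along it, $M_m^-\to0$ by (19), and (5) gives
$$c/r_m^2\le\|F_m\|+\lambda M_m^-/r_m\to0.$$
So $\mathcal E_m\to0$ along the subsequence, and by monotonicity along the whole sequence. In particular, $r_m\to\infty$.

Choose $m_0\ge3$ such that, for $m\ge m_0$, we have $J(\theta_m)\ge\frac78S(\theta_m)$ and $\lambda C\tau_m^2\le\frac1{35}$ in (19). For large $r_0$, the first requirement holds from the start, so $m_0$ is independent of $\theta_0$. There are two cases for $m\ge m_0$.

- If $\lambda M_m^-\ge\frac34S(\theta_m)$, then $\lambda M_m^-\ge\frac37\mathcal E_m$. By (19), $\lambda D_m\ge\frac25\mathcal E_m/(m+1)$.
- Otherwise, (5) gives $\|F_m\|\ge S(\theta_m)/(8r_m)\ge c\mathcal E_m^2$.

In both cases,
$$\mathcal E_{m+1}\le\mathcal E_m\Big(1-\min\Big\{\frac2{5(m+1)},\ c\mathcal E_m^3\Big\}\Big).$$

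Choose $K\geq m_0^{1/3}\log 2$ with $cK^3/8\ge2/5$. We show by induction that $\mathcal E_m\le Km^{-1/3}$ for $m\ge m_0$. If $\mathcal E_m\le\frac12Km^{-1/3}$, the next bound follows from monotonicity. Otherwise the minimum equals its first term, and we use
$$\Big(1-\frac2{5(m+1)}\Big)^3\le\frac m{m+1}\qquad(m\ge3).$$
This proves the energy bound, and hence $r_m\ge c(m+1)^{1/3}$. Now (18) gives $\Gamma_{m+1}\le\Gamma_m+C(m+1)^{-1/3}$. Summing gives $r_m^2\le C(m+1)^{2/3}$. ∎

**Lemma A.6.** *For AnCon, there are $m_0$ and $\tau>0$ such that $\tau_m\ge\tau$ for all $m>m_0$. For large $r_0$, both are independent of $\theta_0$.*

*Proof.* By Jensen's inequality and Lemma A.4,
$$\mathbb E\,\mathrm{conf}(X;\theta_i)\ge e^{-S(\theta_i)}\ge e^{-S(\theta_0)}>1/2.$$
Hence $\delta_m\ge(1-\beta^{m+1})e^{-S(\theta_0)}$. The uniformity follows from $S(\theta_0)\le C/r_0$. ∎

**Lemma A.7.** *In the Gaussian model, $B(r,a)\asymp a/r^2$ for $a\in[0,\alpha_0]$ and $r$ bounded away from zero. Every gated ensemble satisfies $0<\alpha_m\le\alpha_0$. There is a constant $C_0$, independent of $r_0$, such that for $0\le a\le\min_{i\le m}\alpha_i$,*
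$$r_{m+1}\sin(\alpha_{m+1}-a)\ge\gamma\big(\lambda H_m(a)-C_0a/r_m^2\big). \tag{20}$$

*Proof.* The integrand of $V$ is even in $X$, so we may compute $V$ with $X\sim N(\mu,I)$. Then $n(a)\cdot X$ is independent of $e(a)\cdot X$ and has mean $-\|\mu\|\sin a$. With $\varphi$ the standard normal density,
$$B(r,a)=\|\mu\|\sin a\int_0^\infty(1-\tanh rt)\big[\varphi(t-\|\mu\|\cos a)-\varphi(t+\|\mu\|\cos a)\big]\,dt.$$
The bracket lies between $0$ and $Ct$, and it is at least $ct$ for $t\le1$. This proves the first claim. The bounds $0\le B\le Ca/r^2$ hold for all $r>0$.

Suppose inductively that $\alpha_0,\dots,\alpha_m\in(0,\alpha_0]$. For $a\in[0,\alpha_0]$, write
$$e=e(a),\qquad n=n(a),\qquad s^a=\mathrm{sgn}(e\cdot X),\qquad R=e\cdot\theta_m\ge r_m\cos\alpha_0.$$
The map $T(\theta)=\theta-\gamma\mathbb E[\tanh(\theta\cdot X)X]$ has a positive semidefinite Jacobian, by the choice of $\gamma$. So $n\cdot T(Re+tn)$ is nondecreasing in $t$. By (2),
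$$n\cdot\theta_{m+1}=n\cdot\big(T(\theta_m)-T(Re)\big)+\gamma\,\mathbb E[(y_m-s^a)\,n\cdot X]-\gamma B(R,a). \tag{21}$$
The label $y_m(x)$ is a convex combination of the votes $s_i(x)$. The product $(s_i-s^a)\,n\cdot X$ is nonnegative if $\alpha_i\ge a$, and nonpositive if $\alpha_i\le a$.

If $a=\alpha_0$, all three terms in (21) are nonpositive. Hence $n(\alpha_0)\cdot\theta_{m+1}\le0$.

If $a\le\min_{i\le m}\alpha_i$, the first term is nonnegative and the second is at least $\gamma\lambda H_m(a)$. This gives (20).

Finally, $H_m(0)>0$, because every vote so far differs from $s^0$ on the wedge between the angles $0$ and $\min_{i\le m}\alpha_i$. So (20) with $a=0$ gives $n(0)\cdot\theta_{m+1}>0$. Together with $n(\alpha_0)\cdot\theta_{m+1}\le0$, this yields $\alpha_{m+1}\in(0,\alpha_0]$. ∎

## B Limitations and future directions

Our results concern two classes, linear models without weight decay or normalization, and a fixed $\lambda$. The characterization in Theorem 3.2 uses Gaussian inputs and population gradients, and Theorem 3.4 extends only the threshold obstruction to minibatches.

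We analyze the normalized ensemble from the theory of [1]. The experiments there use deep networks, unnormalized vote counts and a minibatch estimate of the threshold, and our theorems do not cover that implementation. The separation from vanilla self-training is a long-run statement, so it is compatible with gains over a limited number of epochs.

Natural next questions are the analogue of (3) for a vanishing mixing weight, and the best memory length when gradient noise and a finite horizon are both taken into account.
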